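\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\Pt}{\widetilde{\mathbb P}}
\newcommand{\Ft}{\overline F}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\title{Where Semiparametric Cross Entropy Fails for Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semiparametric Cross Entropy method estimates the tail of a sum of $d$ jumps by sampling from the product of the marginals of the zero-variance density. We ask how far into a heavy tail one must go for this to work. For regularly varying jumps with index $\alpha>2$, let the level exceed the mean by $\sigma\sqrt{\tau(\alpha-2)d\ln d}$, so that one big jump takes over at $\tau=1$. We find the exact variance exponent as $d\to\infty$. The estimator is inefficient precisely for $1/3<\tau<2$, and is worse than crude Monte Carlo for $1/2<\tau<1$. We also find the exponent of the best product density: no state-independent change of measure is efficient for $1/2<\tau<2$. For $\tau>2$ the relative error is bounded, and in the far tail we compute its limit. For fixed $d$ and decreasing hazard rates, efficiency is equivalent to an asymptotic Hlawka inequality, and it can fail for subexponential jumps.
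\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_d$ be iid positive heavy-tailed jumps, and suppose that we want to estimate by simulation
\[
\ell=\Pm(S_d>\gamma),\qquad S_d=X_1+\cdots+X_d .
\]
The zero-variance importance sampling density $\pi$ is the density of the jumps given $S_d>\gamma$. Botev, Ridder and Rojas-Nandayapa \cite{BRR} proposed sampling from the product of the marginals of $\pi$, which is the product density closest to $\pi$ in cross entropy (CE). They analyzed this \emph{semiparametric CE estimator} for Weibull, Pareto and exponential-type jumps, with $d$ fixed and $\gamma\to\infty$.

How large must $\gamma$ be, compared with $d$, for the estimator to be efficient? Suppose that the jumps have mean $\mu$, variance $\sigma^2$ and a regularly varying tail with index $\alpha>2$, and write
\[
\gamma=d\mu+\sigma\sqrt{\tau(\alpha-2)\,d\ln d}.
\]
For $\tau<1$ the rare event is caused by a small drift in all the jumps, and for $\tau>1$ by one big jump \cite{Nagaev,BBY}. Each scenario on its own is easy to imitate with independent variables, so one might expect trouble only at $\tau=1$. We show that the range of failure is much wider.

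First, the estimator is logarithmically efficient if and only if $\tau\le1/3$ or $\tau\ge2$. As $\tau\uparrow1$, its relative variance approaches the order $\ell^{-2}$, the square of that of crude Monte Carlo. Second, we separate the loss due to the CE criterion from the loss due to the product form. Some product density is efficient if and only if $\tau\le1/2$ or $\tau\ge2$. In both cases we obtain the exact exponent for every $\tau$. Third, the estimator has bounded relative error for $\tau>2$, with an explicit limit when $\tau\to\infty$.

Finally, the one-big-jump principle does not ensure efficiency even when $d$ is fixed. For decreasing hazard rates we give a necessary and sufficient condition. Over all subexponential laws, the worst relative variance has order $\ell^{-(d-2)/(d-1)+o(1)}$.

The closest negative result that we know is due to Bassamboo, Juneja and Zeevi \cite{BJZ}. They show that iid changes of measure are inefficient for a different event, the crossing of a level during a regenerative cycle. For $\{S_d>\gamma\}$ with $d\to\infty$, the known results are positive and concern the big-jump regime. They include the state-dependent sampler of \cite{BL} and the state-independent schemes of \cite{MJ,MJB}; the range covered in \cite{MJB} is $\gamma-d\mu>d^{1/2+\eps}$. Our results locate the point at which a single state-independent sampler stops being possible.

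Glasserman and Wang \cite{GW} showed, in light-tailed examples, that an unlikely scenario can dominate the variance, and the same mechanism operates here. In the parametric examples of \cite{CGK}, CE and variance minimization give asymptotically the same sampler. In the class of all product densities they turn out to give different exponents.

Section~\ref{s:method} sets up the estimator, and Section~\ref{s:ex} illustrates the results on three examples. Section~\ref{s:main} states and proves the theorems, and Section~\ref{s:concl} concludes. Three technical lemmas are proved in the Appendix.

\section{Product-form Importance Sampling}\label{s:method}

\subsection{The semiparametric estimator}

Throughout, $d\ge2$, and a generic jump $X$ is positive, with density $f$, cdf $F$ and unbounded support. Put $\Ft=1-F$, $A=\{S_d>\gamma\}$, $M_n=\max_{i\le n}X_i$ and $G(t)=\Pm(S_{d-1}>t)$. Importance sampling from a product density $g=\prod_ig_i$ has relative second moment
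\[
R(g)=\ell^{-2}\,\E\Big[\prod_{i=1}^d\frac{f(X_i)}{g_i(X_i)};A\Big]\ge1,
\]
where $1/0=\infty$. The estimator has \emph{bounded relative error} if $R(g)=O(1)$, and is \emph{logarithmically efficient} if $\ln R(g)=o(\ln(1/\ell))$. Crude Monte Carlo has $R(g)=1/\ell$. Let $R^*$ be the infimum of $R(g)$ over all product densities, whose factors may differ and may depend on $d$ and $\gamma$.

Each marginal of $\pi$ equals $fr$, where
\[
r(y)=G(\gamma-y)/\ell .
\]
The function $r$ is nondecreasing, and $\E r(X)=1$. As in the analysis in \cite{BRR}, we take the marginals to be known exactly. The semiparametric CE estimator then has relative second moment
\begin{equation}\label{e:R}
R=\ell^{-2}\,\E[W_d;A],\qquad W_n=\prod_{i=1}^n\frac1{r(X_i)} .
\end{equation}

Let $m=\E[1/r(X)]\in[1,1/r(0)]$, and let $\Pt$ make the jumps iid with density $f/(mr)$. Since $1/r$ is nonincreasing, the jumps are stochastically smaller under $\Pt$ than under $\Pm$. Hence
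\[
Q(y):=\frac{\Pt(S_{d-1}>\gamma-y,\ M_{d-1}\le y)}{G(\gamma-y)}\le1 .
\]

\begin{lemma}\label{l:max}
For every $t\ge0$,
\[
\ell^{-2}\,\E[W_d;A,\,M_d>t]=\frac{d\,m^{d-1}}{\ell}\,\E[Q(X);X>t]\le m^{d-1}\,\frac{d\Ft(t)}{\ell}.
\]
\end{lemma}

\begin{proof}
As in \cite{AK}, symmetry lets us assume that $X_d=M_d$, at the cost of a factor $d$. Given $X_d=y$, the last weight is $\ell/G(\gamma-y)$. Integrating out the other jumps gives $m^{d-1}\Pt(S_{d-1}>\gamma-y,M_{d-1}\le y)$.
\end{proof}

\subsection{The cross-entropy distance}

From now on, one-dimensional densities called $u$ or $h$ are taken with respect to $F$, and we omit the argument $X$ inside expectations. Let $D(u,h)=\E[u\ln(u/h)]$. We use four standard facts.
\begin{itemize}
\item[(D1)] $D$ is jointly convex.
\item[(D2)] Suppose that an exchangeable law on $\mathbb R^n$ has marginal $u$, and has density $H$ with respect to the $n$-fold product of $h\,\mathrm dF$. Then $nD(u,h)$ is at most the mean of $\ln H$ under that law, and so at most $\ln\sup H$.
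\item[(D3)] $\E[(u-h)^2/\max(u,h)]\le2D(u,h)$.
\item[(D4)] $\E[u\psi]\le D(u,h)+\ln\E[he^\psi]$ whenever the left side is defined.
\end{itemize}
The use of (D2) to identify conditional marginals is due to Csisz\'ar \cite{Csiszar}.

\section{Examples}\label{s:ex}

The statements about $R$ and $R^*$ in this section follow from Theorems~\ref{t:CE}--\ref{t:fixed} below.

\begin{example}[Pareto jumps]
Let $\Ft(t)=t^{-3}$ for $t\ge1$, and let $\gamma=\frac32d+(\frac34\tau d\ln d)^{1/2}$. The table gives the limit of $\ln R(g)/\ln(1/\ell)$ as $d\to\infty$. The value $0$ means logarithmic efficiency.
\begin{center}
\begin{tabular}{l|ccccccc}
$\tau$&$1/3$&$1/2$&$0.75$&$0.9$&$1.2$&$1.5$&$2$\\\hline
Crude Monte Carlo&1&1&1&1&1&1&1\\
Semiparametric CE&0&1&1.667&1.889&0.8&0.5&0\\
Best product density&0&0&0.135&0.259&0.203&0.072&0
\end{tabular}
\end{center}
If instead $\gamma=cd$ with any $c>3/2$, then $R$ converges to approximately $6.19$.
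\end{example}

\begin{example}[Weibull jumps]
Let $\Ft(t)=\exp(-t^\beta)$ with $0<\beta<1$, and fix $d$. Then $R$ lies between $c\gamma^\beta$ and a power of $\gamma$ for large $\gamma$. So the estimator is logarithmically efficient, as asserted in \cite{BRR}, but its relative error is unbounded.

This corrects Section~4.1.1 of the arXiv version of \cite{BRR}, which claims that the contribution of $\{M_d<\gamma\}$ vanishes. The exponent in the Laplace integral used there is not minimized at the symmetric point. It equals zero at every point $(v,1-v,0,\ldots,0)$.
\end{example}

\begin{example}[A polygonal Weibull law]\label{x:poly}
Let $\Lambda=-\ln\Ft$ be the piecewise linear interpolation of $\sqrt t$ at the nodes $0$ and $t_k=(k!)^2$, $k\ge1$. For $k\ge2$,
\begin{equation}\label{e:poly}
\Lambda(t)=\frac{k!}{k+1}+\frac{t}{k!+(k-1)!},\qquad t_{k-1}\le t\le t_k .
\end{equation}
The hazard rate $q=\Lambda'$ is nonincreasing and tends to $0$. By Pitman's criterion \cite{Pitman}, such a law is subexponential if $\int_0^\infty q(t)e^{tq(t)-\Lambda(t)}\,\mathrm dt<\infty$. This holds, because the $k$th piece contributes at most $k!\,e^{-k!/(k+1)}$. Nevertheless, the estimator is not logarithmically efficient for any fixed $d\ge3$.
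\end{example}

\section{Robustness Properties}\label{s:main}

Our main setting is the following.

\begin{assumption}\label{a:1}
$\Ft$ is regularly varying with index $-\alpha$, where $\alpha>2$. Moreover $d\to\infty$ and $\gamma=d\mu+x$, where $x=x(d)>0$ and
\[
\frac{x^2}{\sigma^2(\alpha-2)\,d\ln d}\to\tau\in(0,\infty].
\]
\end{assumption}

For such jumps, A.~V.~Nagaev's theorem \cite[Theorem 1.9]{Nagaev} states that
\begin{equation}\label{e:nag}
\Pm(S_n-n\mu>z)\sim\overline\Phi\Big(\frac z{\sigma\sqrt n}\Big)+n\Ft(z)
\end{equation}
as $n\to\infty$, uniformly in $z\ge\sigma\sqrt n$. Here $\overline\Phi$ is the standard normal tail. Let
\[
p=\lim\overline\Phi\big(x/(\sigma\sqrt d)\big)\big/\ell
\]
be the weight of the Gaussian scenario. It equals $1$ if $\tau<1$ and $0$ if $\tau>1$. If $\tau=1$, we pass to a subsequence along which the limit exists.

\begin{theorem}[Semiparametric CE]\label{t:CE}
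Under Assumption~\ref{a:1} with $\tau<\infty$,
\[
\frac{\ln R}{\ln(1/\ell)}\to
\begin{cases}
(3-1/\tau)^+,&\tau<1,\\
\max\{(1-p)^2,\,2p^2\},&\tau=1,\\
(2-\tau)^+,&\tau>1.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Best product density]\label{t:best}
Under Assumption~\ref{a:1} with $\tau<\infty$,
\[
\frac{\ln R^*}{\ln(1/\ell)}\to\kappa^*:=2\Big[\Big(\sqrt2-\sqrt{\max\{\tau,1/\tau\}}\Big)^+\Big]^2 .
\]
\end{theorem}

\begin{theorem}[Bounded relative error]\label{t:bre}
Let
\[
C_\alpha=1+\frac12\sum_{k=1}^\infty\frac{\alpha^2}{(\alpha+k)^2}.
\]
Under Assumption~\ref{a:1}, $R$ is bounded if $\tau>2$, and $R\to e\,C_\alpha$ if $\tau=\infty$. If instead $d$ is fixed and $\Ft$ is regularly varying with any index $-\alpha<0$, then
\[
R\to\Big(\frac d{d-1}\Big)^{d-1}C_\alpha,\qquad\gamma\to\infty .
\]
\end{theorem}

We prove these theorems in the next two subsections. The third subsection treats general heavy tails with $d$ fixed. Under Assumption~\ref{a:1} we always rescale so that $\sigma=1$.

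\subsection{The transition zone}\label{s:trans}

Let $\tau<\infty$, and put
\[
\lambda=\Big(\frac\alpha2-1\Big)\ln d,\qquad\theta=\frac xd,\qquad b=\frac{\sqrt d}{\ln d},\qquad a=\min(\tau,1).
\]
We write $Y\doteq e^{c\lambda}$ when $\ln Y=c\lambda+o(\lambda)$. Then
\[
d\theta^2=\theta x\sim2\tau\lambda,\qquad1/d=o(\theta^2),\qquad\theta b\to0,\qquad\ell\doteq e^{-a\lambda}.
\]
Also $d\Ft(b)\doteq e^{-\lambda}$, and $d\Ft(cx)\doteq e^{-\lambda}$ for each fixed $c>0$.

Let $\xi(y)=\theta(y-\mu)$ and $\E_b\phi=\E[\phi(X);X\le b]$. Karamata's theorem gives $\E[X;X>b]=O(b\Ft(b))$, so that
\begin{equation}\label{e:xi}
\sup_{[0,b]}|\xi|\to0,\qquad\E_b1=1-o(1/d),\qquad\E_b\xi=o(1/d),\qquad\E_b\xi^2\sim\theta^2 .
\end{equation}
We say that a sequence of functions $\phi=\phi_d$ \emph{has slope} $t$ if
\[
\sup_{[0,b]}|\phi-1|\to0,\qquad\E_b(\phi-1)=o(\theta^2),\qquad\E_b(\phi-1-t\xi)^2=o(\theta^2).
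\]
The constant $1$ has slope $0$. A convex combination with convergent weights has the corresponding average slope.

\begin{lemma}\label{l:GE}
Let $\phi$ have slope $t$. For fixed real $s$ and $k$,
\begin{equation}\label{e:mgf}
\ln\E_b[e^{s\xi}\phi^k]=\tfrac12\theta^2\big(s^2+2skt+k(k-1)t^2+o(1)\big).
\end{equation}
If $d-n$ is fixed and $J$ is a nonempty open interval, then
\begin{equation}\label{e:GE}
\E\Big[\prod_{i=1}^n\frac1{\phi(X_i)};\ M_n\le b,\ \frac{S_n-d\mu}x\in J\Big]\doteq\exp\Big\{\tau\lambda\Big(2t^2-\inf_{v\in J}(v+t)^2\Big)\Big\}.
\end{equation}
\end{lemma}

The proof is in the Appendix. Define the truncated exponential twists
\[
h_s=e^{s\xi}\,\II_{[0,b]}/c_s,\qquad c_s=\E_be^{s\xi}.
\]
By \eqref{e:mgf}, $c_s^d\doteq e^{\tau s^2\lambda}$. On $[0,b]$ we have $h_s-1-s\xi=O(\xi^2+\theta^2)$, so $h_s$ has slope $s$.

\begin{lemma}\label{l:gibbs}
Fix $d-n$ and $v\in\mathbb R$. Let $B\subset\{M_n\le b\}$ be a permutation-invariant event determined by $X_1,\ldots,X_n$. Suppose that $v(S_n-d\mu)\ge v^2x$ on $B$, and that $\Pm(B)\doteq e^{-\tau v^2\lambda}$. Then the density $u$ of $X_1$ given $B$ satisfies $D(u,h_v)=o(\theta^2)$.
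\end{lemma}

\begin{proof}
The density of $\Pm(\cdot\mid B)$ with respect to the product of the laws $h_v\,\mathrm dF$ is at most $c_v^n\,e^{-v^2\theta x+o(1)}/\Pm(B)=e^{o(\lambda)}$. Now apply (D2).
\end{proof}

In particular, let $B_0=A\cap\{M_d\le b\}$, and let $u_0$ be the density of $X_1$ given $B_0$. Formula \eqref{e:GE} with $\phi=1$, followed by Lemma~\ref{l:gibbs}, gives
\begin{equation}\label{e:B0}
\Pm(B_0)\doteq e^{-\tau\lambda},\qquad D(u_0,h_1)=o(\theta^2).
\end{equation}

\subsubsection{The product of the marginals}

The weight $W_d$ has $d$ factors, so the accuracy $1+o(1)$ of \eqref{e:nag} is not enough to evaluate it. The next lemma gains the required accuracy from entropy. It needs no smoothness of $f$.

\begin{lemma}\label{l:slope}
The function $r$ has slope $p$.
\end{lemma}

\begin{proof}
For $y\in[0,b]$ put $z=x+\mu-y$. Uniformly in $y$, we have $z/x\to1$ and $z^2/(d-1)-x^2/d\to0$. Hence \eqref{e:nag} gives $\sup_{[0,b]}|r-1|\to0$.

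Let $N$ count the jumps that exceed $b$. For $0<\delta<1$,
\begin{align*}
\E[N;A]&\le d\Ft(b)\,G\big(\gamma-(1-\delta)x\big)+d\Ft\big((1-\delta)x\big),\\
\Pm(A,N=1)&\ge d\Ft\big((1+\delta)x\big)\,\Pm(M_{d-1}\le b,\ S_{d-1}-d\mu>-\delta x).
\end{align*}
By \eqref{e:nag}, $G(\gamma-(1-\delta)x)\doteq e^{-\min(\tau\delta^2,1)\lambda}$, so the first term in the upper bound is $o(d\Ft(x))$. The probability in the lower bound tends to $1$. Letting $\delta\downarrow0$, we get
\[
\E[N;A]\sim\Pm(A,N=1)\sim d\Ft(x).
\]
Thus the conditional probabilities $w_0,w_1,w_2$ of $\{N=0\}$, $\{N=1\}$, $\{N\ge2\}$ given $A$ tend to $p$, $1-p$, $0$. Moreover,
\[
\E_b(r-1)=\Ft(b)-\E[N\mid A]/d=O(1/d)=o(\theta^2).
\]

It remains to prove the mean-square estimate. Let $u_1$ be the density of $X_1$ given $A\cap\{M_{d-1}\le b<X_d\}$. Under this conditioning, $(X_1,\ldots,X_{d-1})$ has density at most $d\Ft(b)/\Pm(A,N=1)=e^{o(\lambda)}$ with respect to its original law. So $D(u_1,1)=o(\theta^2)$ by (D2). Let $u_2$ be the density of $X_1$ given $A\cap\{N\ge2\}$. Again by (D2),
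\[
w_2D(u_2,1)\le\frac{w_2}d\ln\frac1{w_2\ell}=o(\theta^2).
\]

Put $u=w_0u_0+w_1u_1+w_2u_2$ and $h=w_0h_1+1-w_0$. Then \eqref{e:B0} and (D1) give $D(u,h)=o(\theta^2)$. On $[0,b]$ we have $r=u-w_1u_1/d$, and therefore $(1-1/d)u\le r\le u$. It follows that $u$ and $h$ are bounded there, and that $|r-u|=O(1/d)$. By (D3), $\E_b(r-h)^2=o(\theta^2)$. Since $h$ has slope $p$, so does $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:CE}]
Define
\[
U(s)=2a-\tau(1+2s-s^2).
\]
By Lemma~\ref{l:slope} and \eqref{e:GE} with $J=(1,\infty)$, the event $\{M_d\le b\}$ contributes $e^{U(p)\lambda+o(\lambda)}$ to $R$.

Next, $m=\E_b[1/r]+O(\Ft(b))$, so \eqref{e:mgf} gives $m^{d-1}\doteq e^{2\tau p^2\lambda}$. By Lemma~\ref{l:max}, the event $\{M_d>b\}$ contributes at most
\[
m^{d-1}d\Ft(b)/\ell\doteq e^{(a-1+2\tau p^2)\lambda}.
\]
For a matching lower bound, let one jump exceed $3x$, and let the others be at most $b$ with sum greater than $d\mu-2x$. These $d$ events are disjoint subsets of $A$. Since $1/r\ge\ell$, they contribute at least
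\[
\frac{d\Ft(3x)}\ell\,\E[W_{d-1};M_{d-1}\le b,\ S_{d-1}-d\mu>-2x]\doteq e^{(a-1+2\tau p^2)\lambda},
\]
by \eqref{e:GE} with $J=(-2,\infty)\ni-p$. Therefore
\[
\frac{\ln R}\lambda\to\max\{U(p),\ a-1+2\tau p^2\}.
\]
Divide by $a$ and insert the value of $p$.
\end{proof}

The proof shows why the estimator fails. For $\tau<1$ it twists all the jumps upwards, and so gives very large weights to outcomes in which they drift downwards and one big jump makes up the deficit. For $\tau>1$ it does not twist them, and so samples the Gaussian scenario no more efficiently than crude Monte Carlo.

\begin{remark}[Drawing the last jump exactly]
A variant in \cite{BRR} draws $X_d$ from its exact conditional law under $\pi$. Its relative second moment is $R'=\ell^{-2}\E[W_{d-1}\Ft(\gamma-S_{d-1})^2]$. By Cauchy--Schwarz, $\Ft(t)^2\le\E[1/r(X);X>t]$. Hence
\[
\ell^{-2}\E[W_{d-1};S_{d-1}>\gamma]\le R'\le R .
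\]
Both lower bounds in the proof above apply to the left side, with one jump fewer. So Theorem~\ref{t:CE} also holds for $R'$.
\end{remark}

\subsubsection{Arbitrary product densities}

\begin{proof}[Proof of Theorem~\ref{t:best}]
\emph{Upper bound.} For $0\le s\le1$, take $g_i=f\rho$, where
\[
\rho=\Big(1-\frac1d\Big)h_s+\frac{\II_{(b,\infty)}}{d\Ft(b)} .
\]
The function $\rho$ has slope $s$, so $\{M_d\le b\}$ contributes $e^{U(s)\lambda+o(\lambda)}$ to $R(g)$. Also $\E[1/\rho;X>b]=d\Ft(b)^2=o(1/d)$. By a union bound and \eqref{e:mgf}, the event $\{M_d>b\}$ contributes at most
\[
\ell^{-2}\big(d\Ft(b)\big)^2\big(\E[1/\rho]\big)^{d-1}\doteq e^{V(s)\lambda},\qquad V(s):=2a-2+2\tau s^2 .
\]
If $\tau\le1/2$, take $s=1$. If $\tau\ge2$, take $s=0$. In both cases $\max\{U(s),V(s)\}=0$, and the theorem follows because $R^*\ge1$.

For the rest of the proof let $1/2<\tau<2$, and take $s=\sqrt{2/\tau}-1\in(0,1)$. Then
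\[
U(s)=V(s)=2a-2+2(\sqrt2-\sqrt\tau)^2=a\kappa^*,
\]
which gives the upper bound.

\emph{Lower bound.} We test an arbitrary product density on two subsets of $A$. The first is $B_0$. To define the second, let
\[
B=\{M_{d-1}\le b,\ -2x<S_{d-1}-d\mu<-sx\}.
\]
Let $B_1$ be the event that one jump exceeds $3x$ while the other $d-1$ jumps satisfy the conditions defining $B$. By \eqref{e:GE},
\[
\Pm(B)\doteq e^{-\tau s^2\lambda},\qquad\Pm(B_1)\doteq e^{-(1+\tau s^2)\lambda}.
\]
Put $w=2s/(1+s)$, so that $w-(1-w)s=s$. Let $\bar u$ be the marginal density of the exchangeable law $w\Pm(\cdot\mid B_0)+(1-w)\Pm(\cdot\mid B_1)$.

Given a product density $g$, let $\rho_i=g_i/f$, so that $\E\rho_i\le1$. For $k=0,1$, Jensen's inequality gives
\[
\ln\big(\ell^2R(g)\big)\ge\ln\Pm(B_k)-\sum_{i=1}^d\E[\ln\rho_i(X_i)\mid B_k].
\]
Average these two bounds with weights $w$ and $1-w$. By (D4), $\E[\bar u\ln\rho_i]\le D(\bar u,1)$. The resulting bound does not involve $g$, and so
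\begin{equation}\label{e:dual}
\ln(\ell^2R^*)\ge w\ln\Pm(B_0)+(1-w)\ln\Pm(B_1)-d\,D(\bar u,1).
\end{equation}

To estimate the last term, let $u_B$ be the density of $X_1$ given $B$. Put $\eps=(1-w)/d$ and $w'=w/(1-\eps)$. Then
\[
\bar u=(1-\eps)u+\eps\,\frac{\II_{(3x,\infty)}}{\Ft(3x)},\qquad u=w'u_0+(1-w')u_B .
\]
The two parts of $\bar u$ have disjoint supports, so
\[
d\,D(\bar u,1)\le d\,D(u,1)+d\eps\ln\frac\eps{\Ft(3x)}=d\,D(u,1)+(1-w)\lambda+o(\lambda).
\]
The density $h=w'h_1+(1-w')h_{-s}$ has slope $s$. By Lemma~\ref{l:gibbs} and (D1), $D(u,h)=o(\theta^2)$. For $\delta>0$, apply (D4) with $\psi=\delta\ln h$, and then \eqref{e:mgf}:
\begin{align*}
D(u,1)&=D(u,h)+\E[u\ln h]\\
&\le\Big(1+\frac1\delta\Big)D(u,h)+\frac1\delta\ln\E_bh^{1+\delta}=\frac{1+\delta}2\,s^2\theta^2+o(\theta^2).
\end{align*}
Letting $\delta\downarrow0$ gives $d\,D(u,1)\le(\tau s^2+o(1))\lambda$. Now \eqref{e:dual} yields
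\[
\liminf\frac{\ln R^*}\lambda\ge2a-w\tau-(1-w)(2+\tau s^2)-\tau s^2 .
\]
The right side minus $wU(s)+(1-w)V(s)$ equals $2\tau s\,[w(1+s)-2s]=0$. Hence the right side is $a\kappa^*$, as required.
\end{proof}

\subsection{Beyond the transition zone}\label{s:far}

Under Assumption~\ref{a:1} with $\tau\in(2,\infty]$, regular variation gives
\[
\ln\frac1{d\Ft(x)}\sim\lambda+\alpha\ln\frac x{\sqrt d}=\Big(\frac1\tau+o(1)\Big)\frac{x^2}{2d},
\]
with $\lambda$ as before. Together with \eqref{e:nag}, this shows that
\begin{equation}\label{e:far}
\ell\sim d\Ft(x),\qquad r(0)\to1,\qquad\frac{x^2}{2d\ln(1/\ell)}\to\tau .
\end{equation}
The next two lemmas concern this range of $\tau$, and are proved in the Appendix.

\begin{lemma}\label{l:trunc}
There is $\eps\in(0,1/2)$ such that $\Pm\big(\sum_{i\le d}\min(X_i,\eps x)>\gamma\big)=o(\ell^2)$.
\end{lemma}

\begin{lemma}\label{l:m}
$d(m-1)\to1$.
\end{lemma}

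\begin{proof}[Proof of Theorem~\ref{t:bre}]
The event in Lemma~\ref{l:trunc} is increasing and contains $A\cap\{M_d\le\eps x\}$. Hence
\[
\E[W_d;A,M_d\le\eps x]=m^d\,\Pt(A,M_d\le\eps x)=o(\ell^2),
\]
because $m^d\to e$. By Lemma~\ref{l:max},
\begin{equation}\label{e:RQ}
R=m^{d-1}\,\frac d\ell\,\E[Q(X);X>\eps x]+o(1).
\end{equation}
Since $Q\le1$, we get $\limsup R\le e\,\eps^{-\alpha}$.

We now treat the two exact limits together. When $d$ is fixed, put $x=\gamma$ and $\eps=1/d$. Then \eqref{e:RQ} holds with no error term. By subexponentiality, $r(y)\to(d-1)/d$ for each $y\ge0$, and so $m\to d/(d-1)$ by bounded convergence.

In both cases $\ell\sim d\Ft(x)$ and, locally uniformly in $z\in[0,1)$,
\begin{equation}\label{e:Gz}
G(\gamma-zx)\sim(d-1)\Ft(x)(1-z)^{-\alpha},\qquad m\,r(zx)\to(1-z)^{-\alpha}.
\end{equation}
For $\tau=\infty$ this follows from \eqref{e:nag} and \eqref{e:far}. Since $m-1=\E[(r-1)^2/r]$,
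\[
\E[(mr)^{-2}]\le\E[r^{-2}]\le1+\big(2+1/r(0)\big)(m-1).
\]
Thus the density of $\Pt$ on at most $d$ coordinates is bounded in $L^2(\Pm)$. For $n=d-1$ and $n=d-2$, it follows that
\begin{equation}\label{e:lln}
(\gamma-S_n)/x\to1\quad\text{and}\quad M_n/x\to0
\end{equation}
in probability under $\Pt$ as well as under $\Pm$, where $S_0=M_0=0$. In particular, $Q(zx)\to1$ for $z>1$.

Let $0<z<1$ and $0<\eta<\delta<1-z$. The event $\{S_{d-1}>\gamma-zx\}$ has the following two disjoint subsets. The first is
\[
T=\Big\{\sum_{i<d}\min\big(X_i,(1-z-\delta)x\big)>\gamma-zx\Big\}.
\]
In the second, one jump exceeds $(1-z+\eta)x$, while the others are at most $\eta x$ and have a sum within $\eta x$ of $\gamma-x$. The second subset has probability asymptotic to $(d-1)\Ft(x)(1-z+\eta)^{-\alpha}$. Comparing with \eqref{e:Gz} and letting $\eta\downarrow0$, we get $\Pt(T)\le\Pm(T)=o(\ell)$.

Together with \eqref{e:lln}, this shows that the numerator of $Q(zx)$ lies between the two quantities
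\[
(d-1)\,\Pt\big((1-z\pm\delta)x<X\le zx\big)+o(\ell).
\]
Put $k(v)=\alpha v^{-\alpha-1}(1-v)^\alpha$. Using \eqref{e:Gz} and letting $\delta\downarrow0$, we obtain
\[
Q(zx)\to\II\{z>1/2\}\,(1-z)^\alpha\int_{1-z}^zk(v)\,\mathrm dv,\qquad0<z<1 .
\]

For $z\ne1$, these arguments are unchanged when $z$ is replaced by $z+o(1)$. The measures $(d/\ell)\Pm(X/x\in\mathrm dz)$ on $(\eps,\infty)$ converge weakly to $\alpha z^{-\alpha-1}\mathrm dz$. As $0\le Q\le1$, we conclude that
\[
\frac d\ell\,\E[Q(X);X>\eps x]\to1+\frac12\iint_{z,v<1<z+v}k(z)k(v)\,\mathrm dz\,\mathrm dv .
\]
Substitute $s=(1-z)/z$ and $t=(1-v)/v$, and then $y=st$. The double integral becomes
\[
\alpha^2\iint_{st<1}\frac{(st)^\alpha\,\mathrm ds\,\mathrm dt}{(1+s)(1+t)}=\alpha^2\int_0^1\frac{y^\alpha\ln(1/y)}{1-y}\,\mathrm dy=\sum_{j=1}^\infty\frac{\alpha^2}{(\alpha+j)^2}.
\]
Both limits now follow from \eqref{e:RQ}.
\end{proof}

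\subsection{A fixed number of jumps}

We now drop regular variation and fix $d$. Let $\Lambda=-\ln\Ft$. For $\mathbf y\in[0,\infty)^d$ with sum $\gamma$, define
\[
H_d(\mathbf y)=(d-2)\Lambda(\gamma)+\sum_{i=1}^d\Lambda(y_i)-\sum_{i=1}^d\Lambda(\gamma-y_i),
\]
and let $\Delta(\gamma)$ be the maximum of $-H_d(\mathbf y)$ over all such $\mathbf y$. The choice $\mathbf y=(\gamma,0,\ldots,0)$ shows that $\Delta\ge0$. With a Euclidean norm in place of $\Lambda$, the statement $H_3\ge0$ is Hlawka's inequality. So $\Delta$ measures by how much the hazard function violates the $d$-term form of that inequality.

\begin{theorem}\label{t:fixed}
Let $K=1+\Lambda(\gamma)$.
\begin{itemize}
\item[(a)] If $\Lambda$ is concave on $[0,\infty)$, then for all $\gamma>0$,
\[
|\ln R-\Delta(\gamma)|\le d^2\ln(3K),\qquad R^*\le eK^d .
\]
The semiparametric estimator is then logarithmically efficient if and only if $\Delta(\gamma)=o(\Lambda(\gamma))$.
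\item[(b)] If the hazard rate is nonincreasing and convex, then $\Delta\equiv0$.
\item[(c)] For every subexponential $F$,
\[
\limsup_{\gamma\to\infty}\frac{\ln R}{\ln(1/\ell)}\le\frac{d-2}{d-1}.
\]
The law in Example~\ref{x:poly} gives equality for every $d$.
\item[(d)] If $F$ is subexponential and $\Lambda$ is concave, then there is $c>0$ such that $R\ge c\,[\Lambda(\gamma)-\Lambda(\gamma/2)]$ for large $\gamma$. The relative error is bounded if and only if $\Ft(\gamma/2)=O(\Ft(\gamma))$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with a bound that holds for every $F$. Let $Y_i=\min(X_i,\gamma)$. On $A$ we have $\sum_iY_i\ge\gamma$. The function $\Lambda(\gamma-y)-\Lambda(y)$ is nonincreasing in $y$, so on $A$,
\[
\sum_i\Lambda(\gamma-Y_i)\le\Delta(\gamma)+(d-2)\Lambda(\gamma)+\sum_i\Lambda(Y_i).
\]
The variables $\Lambda(X_i)$ are standard exponential, and hence $\E e^{\Lambda(Y_i)}=K$. Using $G\ge\Ft$ in \eqref{e:R}, we get
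\begin{equation}\label{e:up}
R\le\big(\ell/\Ft(\gamma)\big)^{d-2}K^de^{\Delta(\gamma)} .
\end{equation}

(a) A concave $\Lambda$ is subadditive, so $S_n>t$ implies $\sum_{i\le n}\Lambda(X_i)\ge\Lambda(t)$. The tail of the Erlang distribution then gives
\begin{equation}\label{e:conv}
\Ft(t)\le\Pm(S_n>t)\le K^{n-1}\Ft(t),\qquad t\le\gamma .
\end{equation}
In particular, $\ln(1/\ell)\sim\Lambda(\gamma)$. By \eqref{e:up}, $R\le K^{d^2}e^{\Delta(\gamma)}$.

For the lower bound we may assume that $\Delta(\gamma)\ge1$, because $R\ge1$. Let $\mathbf y$ attain $\Delta(\gamma)$. For each $i$, use $\Lambda(\gamma-y_i)\le\sum_{j\ne i}\Lambda(y_j)$, and $\Lambda(\gamma-y_j)\le\Lambda(\gamma)$ for $j\ne i$. This gives $\Lambda(\gamma)-\Lambda(y_i)\ge\Delta(\gamma)\ge1$. Put $z_i=y_i+(\gamma-y_i)/K$. By concavity,
\[
\Lambda(z_i)-\Lambda(y_i)\ge1/K,\qquad\Lambda(\gamma-z_i)\ge\Lambda(\gamma-y_i)-1 .
\]
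The first inequality implies that $\Pm(y_i<X\le z_i)\ge\Ft(y_i)/(2K)$. Restricting \eqref{e:R} to the box $\prod_i(y_i,z_i]\subset A$ and using \eqref{e:conv}, we obtain
\[
R\ge K^{-d(d-2)}(2eK)^{-d}e^{\Delta(\gamma)}\ge(3K)^{-d^2}e^{\Delta(\gamma)} .
\]

The bound on $R^*$ comes from the hazard rate twisting of Juneja and Shahabuddin \cite{JS}. With $g_i=K^{-1}fe^{(1-1/K)\Lambda}$, the likelihood ratio on $A$ is at most $eK^d\Ft(\gamma)\le eK^d\ell$.

(b) This form of Hlawka's inequality is known (compare \cite{Ressel}), and we include the short proof. If $q=\Lambda'$ is convex, then
\[
H_3(y_1,y_2,y_3)=\int_0^{y_3}\big[q(t)-q(t+y_1)-q(t+y_2)+q(t+y_1+y_2)\big]\,\mathrm dt\ge0 .
\]
The claim follows by induction from $H_2=0$ and the identity
\[
H_d(\mathbf y)=H_{d-1}(y_1+y_2,y_3,\ldots,y_d)+H_3(y_1,y_2,y_3+\cdots+y_d).
\]

(c) Subexponentiality gives $G\le C\Ft$ on the whole line. Therefore
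\[
\prod_{j\ne i}\Ft(y_j)\le G(\gamma-y_i)\le C\Ft(\gamma-y_i).
\]
So $\Sigma=\sum_i\Lambda(\gamma-y_i)$ satisfies both $\Sigma\le(d-1)\sum_i\Lambda(y_i)+O(1)$ and $\Sigma\le d\Lambda(\gamma)$. It follows that
\[
-H_d(\mathbf y)\le\frac{d-2}{d-1}\,\Sigma-(d-2)\Lambda(\gamma)+O(1)\le\frac{d-2}{d-1}\,\Lambda(\gamma)+O(1),
\]
and \eqref{e:up} gives the upper bound.

In Example~\ref{x:poly}, take $\gamma=t_kd/(d-1)$ and $y_i=\gamma/d$, and let $k\to\infty$. By \eqref{e:poly},
\[
\Lambda(\gamma-y_i)=k!,\qquad\Lambda(\gamma)\sim k!,\qquad\Lambda(y_i)\sim\frac{k!}{d-1}.
\]
Thus $-H_d(\mathbf y)/\Lambda(\gamma)\to(d-2)/(d-1)$, and equality follows from (a).

(d) Restrict \eqref{e:R} to $\{X_1+X_2>\gamma\}$, and use $G\le C\Ft$ and $\ell\ge\Ft(\gamma)$. Each of $X_3,\ldots,X_d$ contributes a factor $\E[\Ft(\gamma)/\Ft(\gamma-X)]$, which tends to $1$. So for large $\gamma$, $R$ is at least a positive constant times
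\[
\int_{\gamma/2}^\gamma\int_{\gamma-y}^{\gamma/2}e^{-[\Lambda(y)-\Lambda(\gamma-z)]-[\Lambda(z)-\Lambda(\gamma-y)]}\,\mathrm d\Lambda(z)\,\mathrm d\Lambda(y).
\]
By concavity, the first bracket is at most the second. The second runs from $0$ to $\Lambda(\gamma/2)-\Lambda(\gamma-y)$, which is at least $\Lambda(y)-\Lambda(\gamma/2)$. Hence the double integral is at least
\[
\int_{\gamma/2}^\gamma\frac{1-e^{-2[\Lambda(y)-\Lambda(\gamma/2)]}}2\,\mathrm d\Lambda(y)\ge\frac{\Lambda(\gamma)-\Lambda(\gamma/2)}2-\frac14 .
\]
Since also $R\ge1$, this proves the lower bound and the necessity of the condition.

Conversely, Lemma~\ref{l:max} with $t=\gamma/d$ gives $R\le(\ell/G(\gamma))^{d-1}d\Ft(\gamma/d)/\ell$. This is bounded when $\Ft(\gamma/2)=O(\Ft(\gamma))$.
\end{proof}

\section{Conclusions}\label{s:concl}

For regularly varying jumps with $\alpha>2$, the product of the marginals has bounded relative error once $\gamma-d\mu$ exceeds the one-big-jump threshold by a factor greater than $\sqrt2$. Closer to that threshold it fails for two different reasons. When $1/2<\tau<2$, the class of product densities is too small. When $1/3<\tau\le1/2$, and also in Example~\ref{x:poly}, the class contains an efficient density but the CE criterion does not select it.

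These results concern mean squared error. For $\tau\ne1$ the outcomes that inflate the variance have vanishing probability under $\pi$, so a short simulation run may show no sign of them. We have also assumed exact marginals. However, the lower bound in Theorem~\ref{t:best} is uniform over product densities. It therefore applies, conditionally on the pilot sample, to every product density fitted by Markov chain Monte Carlo.

\section{Appendix}

\subsection{Proofs for Section \ref{s:trans}}

\begin{proof}[Proof of Lemma~\ref{l:GE}]
Put $\eta=\phi-1$. Uniformly on $[0,b]$,
\[
e^{s\xi}\phi^k=1+s\xi+k\eta+\tfrac12\big(s^2\xi^2+2sk\,\xi\eta+k(k-1)\eta^2\big)+o(\xi^2+\eta^2).
\]
The definition of slope gives $\E_b\eta=o(\theta^2)$, $\E_b[\xi\eta]=(t+o(1))\theta^2$ and $\E_b\eta^2=(t^2+o(1))\theta^2$. With \eqref{e:xi}, this proves \eqref{e:mgf}.

Now take $k=-1$. The measure $\II\{M_n\le b\}\prod_{i\le n}\phi(X_i)^{-1}\,\mathrm d\Pm$ has total mass $e^{2\tau t^2\lambda+o(\lambda)}$. Let $\E'$ denote expectation under its normalization, and let $Y=(S_n-d\mu)/x$. Since $\theta xY=\sum_{i\le n}\xi(X_i)+o(1)$,
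\[
\frac1{\theta x}\ln\E'e^{s\theta xY}\to\frac{s^2}2-st,\qquad s\in\mathbb R .
\]
The limit is finite and differentiable everywhere. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $Y$ satisfies a large deviation principle with speed $\theta x\sim2\tau\lambda$ and rate function $(v+t)^2/2$. This rate function is continuous, and \eqref{e:GE} follows.
\end{proof}

\subsection{Proofs for Section \ref{s:far}}

\begin{proof}[Proof of Lemma~\ref{l:trunc}]
Choose $\tau'\in(2,\tau)$ and $\delta>0$ with $\tau'(2-e^\delta)>2$. Put
\[
L=\ln(1/\ell),\qquad t=2\tau'L/x,\qquad\eps=1/(4\tau'),\qquad Y=\min(X,\eps x)-\mu .
\]
For large $d$ we have $\E Y\le0$ and $\E Y^2\le1$, and \eqref{e:far} gives $dt^2/2\le\tau'L$. Splitting according to whether $tY\le\delta$, we find
\[
\E e^{tY}\le1+e^\delta t^2/2+e^{t\eps x}\,\Ft(\delta/t).
\]
Here $e^{t\eps x}=\ell^{-1/2}$. Since $L=O(\ln x)$, we have $t\to0$, and Potter's bounds give $d\Ft(\delta/t)=O(\ell L^{\alpha+1})$. By Markov's inequality, the probability in the lemma is at most
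\[
e^{-tx}(\E e^{tY})^d\le\exp\{-\tau'(2-e^\delta)L+o(1)\}=o(\ell^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:m}]
Let $N$ count the jumps that exceed $x/2$, and put $w=\Pm(N\ne1\mid A)$. By Lemma~\ref{l:trunc},
\[
w\ell\le o(\ell^2)+d\Ft(\eps x)\,G(\gamma-x/2)+\big(d\Ft(x/2)\big)^2 .
\]
By \eqref{e:nag} and \eqref{e:far}, $G(\gamma-x/2)=O(\ell+e^{-x^2/(8d)})=O(\ell^{1/2})$. Hence $w=O(\ell^{1/2})$. If $u_2$ is the density of $X_1$ given $A\cap\{N\ne1\}$, then (D2) gives
\[
wD(u_2,1)\le\frac wd\ln\frac1{w\ell}=o(1/d).
\]

The event $A\cap\{M_{d-1}\le x/2<X_d\}$ has probability $(1-w)\ell/d\sim\Ft(x)$. Given this event, $(X_1,\ldots,X_{d-1})$ has density
\[
H=(1+o(1))\,\II\{M_{d-1}\le x/2\}\,\frac{\Ft\big(\max(\gamma-S_{d-1},x/2)\big)}{\Ft(x)}
\]
with respect to its original law. This density is bounded and tends to $1$ in probability, so $\E[H\ln H]\to0$. Its marginal $u_1$ is therefore bounded, and $D(u_1,1)=o(1/d)$ by (D2). By (D1), the mixture $u=(1-w)u_1+wu_2$ satisfies $D(u,1)=o(1/d)$.

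We now split $m-1=\E[(r-1)^2/r]$ at $x/2$. On $[0,x/2]$ we have $r=u-(1-w)u_1/d=u+O(1/d)$. Also $r\ge r(0)\to1$, so $\max(u,1)\le2r$ there for large $d$. By (D3),
\[
\E[(r-1)^2/r;X\le x/2]\le8D(u,1)+O(d^{-2})=o(1/d).
\]
On the remaining range,
\[
d\,\E[r-2+1/r;X>x/2]=\E[N\mid A]+O(\ell).
\]
Finally, $\E[N\mid A]\to1$, because $w\to0$ and $\E[N;N\ge2]\le\E[N(N-1)]=O(\ell^2)$.
\end{proof}

\end{document}
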